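# Channel Isolation Under Input Saturation and Performance Constraints: A Minimal-Order Modification Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract**—Ni, Huang, Rovithakis and Yan modify all $m$ performance constraints of an input-saturated MIMO system with one scalar state, so one saturated actuator can relax every constraint. This article determines how many states are needed to prevent this. The plants are uncertain, bounded-input bounded-state stable strict-feedback systems. The controllers are locally Lipschitz differential equations that compute their error bounds from time and their own state, leave channels at rest unforced, and respect those bounds however many inputs saturate. To ensure that saturation of at most $k$ inputs relaxes no other channel, exactly $\min\{2k+1,m\}$ states are necessary and sufficient, whatever the plant order. Sufficiency is achieved by linear filters with a piecewise linear readout. Necessity is topological and already holds for one known stable linear plant. For controllers with the barrier structure of prescribed performance control, it extends to the actual tracking errors. There is also a second threshold. For fixed $k\ge1$, the worst-case number of needlessly relaxed channels grows linearly in $m$ with at most $k+1$ states, whereas a nonlinear monitor with $k+2$ states keeps it bounded.

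## I. Introduction

Prescribed performance control (PPC) keeps tracking errors inside user-defined bounds without a plant model [2]. Under input saturation those bounds may be unattainable, and a common remedy is to relax them through auxiliary dynamics. For a multivariable plant, two questions then arise: how many auxiliary states are required, and which channels lose their specifications when an actuator saturates?

Existing designs lie at two extremes. Berger widens funnels on the norm of the error vector, using a chain of states [3] or a single state [4]. Ni, Huang, Rovithakis and Yan [1] drive all componentwise constraints by one first-order signal, which also tightens them when the control effort is low. In these designs all channels are relaxed together. At the other extreme, Trakas and Bechlioulis [5] and Gkesoulis *et al.* [6] assign a state to each channel, and the reference modification of [7] assigns a chain of states to each. In [6] an unsaturated channel keeps its nominal bound, at the cost of $m$ states.

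Reducing $m$ states to one is a main contribution of [1]. Its price can be high: in the example of Section VI, one infeasible reference practically opens all the other loops. We are not aware of a scheme that isolates channels with fewer than $m$ states, or of a lower bound for this task.

This article settles the question for bounded-input bounded-state (BIBS) stable plants and the controller class of Section II-B.

*First*, we construct a mechanism of order $\min\{2k+1,m\}$ that behaves exactly like $m$ dedicated mechanisms until more than $k$ channels have been heavily loaded. Its constraints remain valid afterwards. Thus three states isolate one saturating actuator among arbitrarily many, and lightly loaded channels can be tightened meanwhile.

*Second*, we prove that no controller in the class isolates with fewer states, however nonlinear it is. Below this order, the bound of an idle channel can be made arbitrarily large. For PPC-type controllers, the same holds for the actual error of a channel that standard PPC handles without saturating.

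*Third*, for fixed $k\ge1$, we show that the number of needlessly relaxed channels can be bounded independently of $m$ exactly when the order is at least $k+2$. The mechanism used for this upper bound only monitors the loop.

The tools come from other fields. It is known that $2k+1$ moments identify a nonnegative $k$-sparse vector among all nonnegative vectors, by the neighborliness of cyclic polytopes [8], [9]. Our readout is a discrete form of the classical Christoffel function, and it takes a minimum of overestimates, as count-min sketches do [10]. The lower bound follows the equivariant method for topological Tverberg and van Kampen–Flores theorems [11], [12], with a pigeonhole step as in [13]. Antipodal lower bounds for continuous encoders appear in [14]. None of our proofs relies on the stability theorem of [1].

*Notation:* $\mathbb I_a^b$ denotes the integers from $a$ to $b$, $\|\cdot\|$ is the Euclidean norm, and $z^+=\max\{z,0\}$. A vector is $k$-sparse if its support has at most $k$ elements. Vector inequalities are componentwise.

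## II. Problem Statement

### A. System Description

As in [1], consider

$$\dot x_i=f_i(\tilde x_i,t)+g_i(\tilde x_i,t)x_{i+1},\quad i\in\mathbb I_1^n,\qquad x_{n+1}:=\operatorname{sat}(u),\qquad y=x_1, \tag{1}$$

where $x_i,u\in\mathbb R^m$, $\tilde x_i=(x_1,\dots,x_i)$ and $x=\tilde x_n$. The saturation projects $u_j$ onto $[-\bar u_j,\bar u_j]$, with $\bar u_j>0$, and $\Delta u=\operatorname{sat}(u)-u$. The unknown functions $f_i,g_i$ are locally Lipschitz in the state and piecewise continuous in $t$. The tracking error is $e=y-y_d$. *Channel $j$* consists of $x_{1,j},\dots,x_{n,j}$, $y_{d,j}$ and $u_j$.

*Assumption 1:* System (1) is BIBS stable: every initial state and bounded measurable input give a solution that is bounded on $[0,\infty)$.

*Assumption 2:* The functions $f_i,g_i$ are bounded on bounded sets of states, uniformly in $t$.

*Assumption 3:* The reference $y_d$ is bounded and globally Lipschitz.

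### B. Control Objective

Fix continuously differentiable performance functions $\rho_{i,j}(t)$, $i\in\mathbb I_1^n$, $j\in\mathbb I_1^m$. They are bounded, have bounded derivatives, and satisfy $\underline\rho_{i,j}:=\inf_t\rho_{i,j}(t)>0$. The original constraints are

$$|e_j(t)|<\rho_{1,j}(t). \tag{2}$$

A *controller of order $d$* has the form

$$\dot\sigma=F(t,\sigma,x,y_d),\qquad u=U(t,\sigma,x,y_d),\qquad \psi=\Psi(t,\sigma), \tag{3}$$

with $\sigma\in\mathbb R^d$ and $\psi\in\mathbb R^m$. The maps $F,U$ are continuous on a relatively open domain $\mathcal D$ and locally Lipschitz in $(\sigma,x,y_d)$. The map $\Psi$ is continuous, and $\sigma(0)$ is determined by $x(0)$ and $y_d(0)$. A channel at rest receives no input:

$$x_{1,j}=\dots=x_{n,j}=y_{d,j}=0\quad\Longrightarrow\quad U_j=0. \tag{4}$$

The controller is *admissible* if the following holds whenever Assumptions 1–3 are satisfied and (2) holds for all $j$ at $t=0$. The closed-loop solution is global, $x,\sigma,u,\psi$ are bounded, and

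$$|e_j(t)|<\psi_j(t),\qquad j\in\mathbb I_1^m,\quad t\ge0. \tag{5}$$

Fix a reserve $\hat u\in[0,\min_j\bar u_j]$. Channel $j$ is *loaded* when $|u_j|>\bar u_j-\hat u$. For $\hat u=0$, loaded means saturated. Let $\mathcal S(t)$ be the set of channels loaded at some time in $[0,t]$.

The *$k$-spillover* of an admissible controller is the largest value of

$$\#\{j\notin\mathcal S(t):\ \psi_j(t)>\rho_{1,j}(t)\}$$

over all these closed loops and all times with $|\mathcal S(t)|\le k$. Let $\ell^*(d,k,m)$ be its minimum over admissible controllers of order $d$. Since unused states may be appended, $\ell^*$ is nonincreasing in $d$.

*Control Problem:* Find the least $d$ with $\ell^*(d,k,m)=0$, construct a controller of that order, and determine how $\ell^*$ grows with $m$ at lower orders.

*Remark 1:* The scheme of [1] has the form (3)–(4), with $d=1$ and $\Psi_j=\rho_{1,j}+\eta_{1,j}\sigma$. Condition (4) prevents a controller from avoiding spillover by saturating idle channels on purpose. Our bounds on $\ell^*$ do not depend on $n$, $\rho_{i,j}$, $\bar u_j$ or $\hat u$.

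## III. Controller Design

### A. Moment-Based Constraint Modification Mechanism

Fix an integer $k\ge0$. Choose $\beta,\mu,\eta_{i,j}>0$ and $\gamma\ge0$ such that

$$\eta_{i,j}\gamma\hat u<\beta\underline\rho_{i,j},\qquad i\in\mathbb I_1^n,\quad j\in\mathbb I_1^m. \tag{6}$$

Define

$$\delta_j=\mu|\Delta u_j|+\gamma\big(|\operatorname{sat}(u_j)|-\bar u_j+\hat u\big)^+,\qquad \nu(t)=\frac{\gamma\hat u}{\beta}(1-\mathrm e^{-\beta t}).$$

The signal $\delta_j$ is nonnegative and vanishes unless channel $j$ is loaded. A design with one state per channel would integrate

$$\dot s_j=-\beta s_j+\delta_j,\qquad s_j(0)=0. \tag{7}$$

If $m\le2k+1$, we implement (7) and set $\sigma=w=s$. Otherwise we implement only

$$\dot\sigma_r=-\beta\sigma_r+\sum_{l=1}^m l^r\delta_l,\qquad \sigma_r(0)=0,\qquad r\in\mathbb I_0^{2k}, \tag{8}$$

and use $s$ solely in the analysis. For $S\subset\mathbb I_1^m\setminus\{j\}$ with $|S|\le k$, expand

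$$P_{j,S}(z)=\prod_{i\in S}\frac{(z-i)^2}{(j-i)^2}=\sum_{r=0}^{2k}c_{j,S,r}z^r.$$

The readout for channel $j$ is

$$w_j=\Big(\min_S\sum_{r=0}^{2k}c_{j,S,r}\sigma_r\Big)^+. \tag{9}$$

In both cases the modified performance functions are

$$\psi_{i,j}=\rho_{i,j}+\eta_{i,j}(w_j-\nu),\qquad \psi_j:=\psi_{1,j}. \tag{10}$$

By (6), they have a common lower bound $\underline\psi>0$.

*Lemma 1:* Along any solution, for every $j$ and every $S\subset\mathbb I_1^m$ with $|S|\le k$,

$$s_j\le w_j\le s_j+m^{2k}\sum_{l\notin S\cup\{j\}}s_l, \tag{11}$$

and, almost everywhere,

$$\dot w_j\ge-\beta w_j+\delta_j. \tag{12}$$

*Proof:* Only the case $m>2k+1$ needs proof. By linearity, $\sigma_r=\sum_l l^rs_l$. Since $P_{j,S}(j)=1$, $P_{j,S}\ge0$ and $s\ge0$, we have

$$w_j-s_j=\min_S\sum_{l\ne j}P_{j,S}(l)s_l. \tag{13}$$

The polynomial for $S\setminus\{j\}$ vanishes on that set and is at most $m^{2k}$ on $\mathbb I_1^m$. This gives (11).

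Each function $\mathrm e^{\beta t}s_l(t)$ is nondecreasing. By (13), $\mathrm e^{\beta t}(w_j-s_j)$ is a minimum of nondecreasing functions, so it is nondecreasing. It is also locally Lipschitz, and differentiation gives (12). ∎

*Remark 2:* The signal $v_j=s_j-\nu$ satisfies

$$\dot v_j=-\beta v_j+\mu|\Delta u_j|-\gamma\min\{\hat u,\ \bar u_j-|\operatorname{sat}(u_j)|\}.$$

This is a channelwise version of the bidirectional law of [1], and (6) is the positivity condition used there. When many channels saturate, $\sigma$ need not determine $s$. Inequality (12) still holds, and it is what the stability proof needs.

### B. Control Scheme Design

Let $T(\xi)=\ln\frac{1+\xi}{1-\xi}$, and choose gains $\kappa_i>0$. For $L>0$, continue $T$ to the real line by

$$T_L(\xi)=T(c)+\xi-c,$$

where $c$ is the projection of $\xi$ onto $[-T^{-1}(L),T^{-1}(L)]$. This function is locally Lipschitz in $(\xi,L)$, and

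$$|\xi|\le|T_L(\xi)|\le L+|\xi|. \tag{14}$$

The continuation is *active* when $\xi\ne c$, in which case $|T_L(\xi)|>L$. Set

$$L_{i,j}=\frac{|x_{i+1,j}|+\psi_{i+1,j}}{\kappa_i}\quad(i<n),\qquad L_{n,j}=\frac{\bar u_j}{\kappa_n}.$$

**Step 1:** Define

$$\xi_{1,j}=\frac{e_j}{\psi_{1,j}},\qquad \alpha_{1,j}=-\kappa_1T(\xi_{1,j}). \tag{15}$$

**Step $i\in\mathbb I_2^n$:** Define

$$\xi_{i,j}=\frac{x_{i,j}-\alpha_{i-1,j}}{\psi_{i,j}},\qquad \alpha_{i,j}=-\kappa_iT_{L_{i,j}}(\xi_{i,j}). \tag{16}$$

The input is $u_j=\alpha_{n,j}$. The *plain law* of [1], [2] uses $T$ in every step and is defined only when all $|\xi_{i,j}|<1$.

*Lemma 2:* If a continuation is active in channel $j$, then $|u_j|>\bar u_j$. If either (15)–(16) or the plain law is defined and gives $|u_j|\le\bar u_j$, the two laws agree in that channel.

*Proof:* An active continuation at step $i<n$ gives $|\alpha_{i,j}|>|x_{i+1,j}|+\psi_{i+1,j}$. Hence $|\xi_{i+1,j}|>1$, and the next continuation is active. At step $n$, activity gives $|u_j|>\bar u_j$.

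Conversely, if the plain law is defined and $|u_j|\le\bar u_j$, then $|\alpha_{i,j}|\le\kappa_iL_{i,j}$ at every step. By induction on $i$, no continuation is active. ∎

## IV. Stability Analysis

**Theorem 1:** Under (6), the controller of Section III has order $\min\{2k+1,m\}$ and is admissible. If $|\mathcal S(t)|\le k$, then $w=s$ on $[0,t]$, and

$$|e_j(t)|<\psi_j(t)=\rho_{1,j}(t)-\eta_{1,j}\nu(t),\qquad j\notin\mathcal S(t). \tag{17}$$

In particular, its $k$-spillover is zero.

*Proof:* The controller has the form (3)–(4) on the domain where $|e_j|<\psi_{1,j}$ for all $j$. The argument has three stages.

**Stage I:** The initial point lies in this domain, so there is a unique maximal solution on some $[0,t_{\max})$. Extend the bounded input $\operatorname{sat}(u)$ by zero beyond $t_{\max}$ if necessary. Assumptions 1–3 then give a constant $X>0$ that bounds all $|x_{i,j}|$, $|e_j|$ and, almost everywhere, $|\dot e_j|$.

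**Stage II:** Fix $j$ and consider times at which $|\xi_{1,j}|\ge1/2$. At these times $\psi_{1,j}\le2X$, so $\eta_{1,j}w_j\le2X$ by (6) and (10). All widths $\psi_{i,j}$ of this channel are therefore at most a constant $\bar\psi$. By (14),

$$|\alpha_{i,j}|\ge\frac{\kappa_i}{\bar\psi}\big(|\alpha_{i-1,j}|-X\big),\qquad i\in\mathbb I_2^n.$$

Thus $|u_j|\to\infty$ as $|\xi_{1,j}|\to1$, uniformly over these times. By (12), at almost all of them,

$$\dot\psi_{1,j}\ge\eta_{1,j}\mu(|u_j|-\bar u_j)-2\beta X-\eta_{1,j}\gamma\hat u-\sup_t|\dot\rho_{1,j}|.$$

Hence there is $\bar\xi_j\in(\max\{1/2,|\xi_{1,j}(0)|\},1)$ such that $\dot\psi_{1,j}\ge2X$ almost everywhere on $\{|\xi_{1,j}|\ge\bar\xi_j\}$. Almost everywhere on that set,

$$\psi_{1,j}\frac{d}{dt}|\xi_{1,j}|\le X-|\xi_{1,j}|\dot\psi_{1,j}\le0.$$

It follows that $|\xi_{1,j}|\le\bar\xi_j$ throughout $[0,t_{\max})$.

**Stage III:** The signal $\alpha_{1,j}$ is now bounded, which bounds $u_j$ if $n=1$. If $n\ge2$, then $\xi_{2,j}$ is bounded, and (14) gives

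$$|\xi_{i+1,j}|\le1+\frac{2X+\kappa_i|\xi_{i,j}|}{\underline\psi}\quad(2\le i<n),\qquad |u_j|\le\bar u_j+\kappa_n|\xi_{n,j}|.$$

Hence $u$ and $\delta$ are bounded. The filters are stable, so $\sigma$ and all widths are bounded too. Moreover, $\psi_{1,j}-|e_j|\ge(1-\bar\xi_j)\underline\psi$. If $t_{\max}$ were finite, the solution would remain in a compact subset of the domain, contradicting maximality. This proves admissibility.

Finally, $s_l$ vanishes on $[0,t]$ for $l\notin\mathcal S(t)$. Taking $S=\mathcal S(t)$ in (11) gives $w=s$ and (17). ∎

*Remark 3:* Earlier overloads are forgotten exponentially. If at most $k$ channels are loaded during $[t_0,t]$, then (11) gives

$$0\le w_j(t)-s_j(t)\le m^{2k}\mathrm e^{-\beta(t-t_0)}\sum_l s_l(t_0).$$

The construction saves states rather than arithmetic. Both this constant and the number of terms in (9) grow polynomially in $m$ for fixed $k$.

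## V. Minimal-Order Analysis

The lower bound uses one decoupled plant and a family of references:

$$\dot x_i=-x_i+x_{i+1}\quad(i\in\mathbb I_1^n),\qquad x(0)=0,\qquad y_d=a\sin t,\quad a\in\mathbb R_{\ge0}^m, \tag{18}$$

where again $x_{n+1}=\operatorname{sat}(u)$. Put $t_*=\pi/2$. We use two published facts.

1. *Dold's theorem* [15], [16, Sec. 6.2]. If a nontrivial finite group acts freely on an $r$-connected finite simplicial complex and on the sphere $\mathbb S^r$, there is no continuous equivariant map from the complex to the sphere.
2. The $N$-fold join of a nonempty finite discrete set is $(N-2)$-connected [16, Sec. 4.4].

**Theorem 2:** Let $d,k\ge1$, and let $p$ be a prime with

$$(p-1)d\le m-1,\qquad (p-1)(d-k-1)\le k-1. \tag{19}$$

Suppose that a controller of order $d$, applied to (18), has for every $a\ge0$ a solution satisfying (5) on $[0,t_*]$. Then for every $M>0$ there is a $k$-sparse $a\ge0$ such that:

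1. every channel outside $\operatorname{supp}a$ has $e_j=u_j=0$ on $[0,t_*]$;
2. at least $p-1$ of these channels have $\psi_j(t_*)>M$.

Every admissible controller satisfies the hypothesis on solutions. For $p=2$, condition (19) is exactly $d<\min\{2k+1,m\}$.

*Proof:* **Stage I:** If $a_j=0$, then (4) and uniqueness of solutions keep channel $j$ at rest. This proves the first assertion for every $a$.

The initial data do not depend on $a$. By continuous dependence on parameters, the map $G(a):=\sigma(t_*;a)$ is continuous. Induction from $i=n$ downwards gives $|x_{i,j}|\le\bar u_j$, so $|e_j(t_*)|\ge a_j-\bar u_j$. With $H_j(\sigma):=\Psi_j(t_*,\sigma)+\bar u_j$, constraint (5) yields

$$H_j(G(a))\ge a_j,\qquad a\ge0,\quad j\in\mathbb I_1^m. \tag{20}$$

Set

$$M'=M+\max_j\bar u_j,\qquad B=\max_j\ \max_{a\in[0,M']^m}H_j(G(a)),\qquad N=(p-1)d+1.$$

By (19), $N\le m$.

**Stage II:** Let $\mathcal X$ consist of the tuples $(a^1,\dots,a^p)$ of nonnegative vectors with pairwise disjoint supports in $\mathbb I_1^N$ and total entry sum $N(B+1)$. Each of the $N$ coordinates carries a weight and assigns it to one of the $p$ vectors. Thus $\mathcal X$ is the $N$-fold join of a $p$-point set, and it is $(N-2)$-connected.

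Consider the continuous map

$$(a^1,\dots,a^p)\longmapsto\Big(G(a^i)-\frac1p\sum_{l=1}^pG(a^l)\Big)_{i=1}^p.$$

It takes values in $W=\{(z^1,\dots,z^p)\in(\mathbb R^d)^p:\sum_i z^i=0\}$, which has dimension $N-1$. It commutes with cyclic shifts. Since $p$ is prime, these shifts act freely on $\mathcal X$ and on the unit sphere of $W$.

If the map had no zero, its normalization would contradict Dold's theorem with $r=N-2$. Hence some tuple satisfies

$$G(a^1)=\dots=G(a^p)=:\sigma^*.$$

**Stage III:** This tuple has at most $N$ nonzero entries, so one of them is at least $B+1$. By (20), $\max_jH_j(\sigma^*)>B$. The definition of $B$ then shows that *none* of the vectors $a^i$ lies in $[0,M']^m$. Each therefore has an entry larger than $M'$, at some index $j_i$. These indices are distinct, and (20) gives $\Psi_{j_i}(t_*,\sigma^*)>M$ for every $i$.

The second inequality in (19) is equivalent to $N<p(k+1)$. Hence one vector, say $a^1$, is $k$-sparse. Take $a=a^1$ and the channels $j_2,\dots,j_p$. ∎

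*Remark 4:* The proof uses only amplitudes up to $N(B+1)$. It therefore also applies to a controller tuned for a bounded operating range that contains these amplitudes.

*Remark 5:* Some restriction on $\Psi$ is necessary, since $\psi_j=\max\{\rho_{1,j},2|e_j|\}$ satisfies (5) without any state. However, the order bound survives continuous dependence of $\Psi$ on $(x,y_d)$ if the controller is admissible and its bounds cannot collapse instantly. Specifically, suppose that $\mathrm e^{ct}(1+\psi_j(t))$ is nondecreasing along all solutions, for a fixed $c$. Set the input gain in (18) to zero, as Assumptions 1–2 allow, so that $x\equiv0$. Then (20) holds with

$$G(a)=\sigma(\pi;a),\qquad H_j(\sigma)=\mathrm e^{c\pi/2}\big(1+\Psi_j(\pi,\sigma,0,0)\big).$$

Stages II–III, with $M'=\mathrm e^{c\pi/2}(1+M)$, give the same conclusion at $t=\pi$.

We next pass from the bounds to the actual errors. A controller (3) is of *PPC type* if it computes $u$ by (15)–(16), or by the plain law, from continuous widths $\Psi_{i,j}(t,\sigma)$ with $\Psi_{1,j}=\Psi_j$. Its domain $\mathcal D$ consists of all points at which the widths are positive and that law is defined. This includes [1] and Section III.

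A channel of a decoupled plant is *benign* if the plain law with the unmodified widths $\rho_{i,j}$ gives it a global solution with $|u_j(t)|<\bar u_j$ for all $t$. Standard PPC thus achieves (2) in a benign channel without saturating.

**Theorem 3:**

1. Let $\hat u=0$, let Assumptions 1–3 hold, and let (2) hold for all $j$ at $t=0$. If the plant is decoupled and at most $k$ channels are not benign, the controller of Section III achieves (2) in every benign channel for all $t\ge0$.
2. Let a controller of PPC type satisfy the hypotheses of Theorem 2. For every $M>0$ there is a decoupled, exponentially stable linear plant, with bounded disturbances, zero initial state and a sinusoidal reference, for which at most $k$ channels are not benign, yet $p-1$ benign channels simultaneously reach $|e_j|>M$.

*Proof:* For the first part, Lemma 2 shows that benign channels start with $|u_j|<\bar u_j$. Suppose one of them first reaches $|u_j|=\bar u_j$ at time $t_1$. Then $|\mathcal S(t_1)|\le k$. By Theorem 1 and Lemma 2, every benign channel follows the unmodified plain law on $[0,t_1]$, which contradicts its being benign. So no benign channel is ever loaded, and (17) applies.

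The second part has two stages.

**Stage I:** Choose $\theta\in(0,1)$ with $\kappa_1T(\theta)<\min_j\bar u_j/4$. Theorem 2 provides a $k$-sparse $a$ and a set $J$ of $p-1$ resting channels with $\psi_j^*:=\psi_j(t_*)>M/\theta$. Freeze all other closed-loop variables at time $t_*$, and move the channels $j\in J$ along the curve

$$x_{1,j}=\lambda\theta\psi_j^*,\qquad x_{2,j}=-\kappa_1T(\lambda\theta),\qquad x_{i,j}=0\ \ (3\le i\le n), \tag{21}$$

where $\lambda\in[0,1]$. For $n=1$, only the first equation is used.

Along this curve, $\xi_{1,j}=\lambda\theta$ and $\xi_{i,j}=0$ for $i\ge2$. The curve therefore has a compact neighborhood in $\mathcal D$ on which $|U_j|<\bar u_j/4$ for all $j\in J$.

On $[t_*,t_*+\varepsilon]$, prescribe (21) with $\lambda=(t-t_*)/\varepsilon$, and let $\sigma$ and the remaining channels follow their differential equations. On the neighborhood, their speeds are bounded independently of $\varepsilon$. For small $\varepsilon$, the resulting trajectory therefore exists on the whole interval and stays in the neighborhood. It ends with $e_j=\theta\psi_j^*>M$ for $j\in J$.

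To realize this trajectory, replace each channel $j\in J$ of (18) by

$$\begin{aligned}\dot x_{i,j}&=-x_{i,j}+x_{i+1,j}+\omega_{i,j}(t),\qquad i<n,\\ \dot x_{n,j}&=-x_{n,j}+g\big(\operatorname{sat}(u_j)+\omega_{n,j}(t)\big).\end{aligned} \tag{22}$$

The disturbances vanish outside $[t_*,t_*+\varepsilon]$. On that interval, define them from the constructed trajectory by

$$\omega_{i,j}=\dot x_{i,j}+x_{i,j}-x_{i+1,j}\quad(i<n),\qquad \omega_{n,j}=\frac{\dot x_{n,j}+x_{n,j}}{g}-u_j.$$

They are bounded and piecewise continuous. Those with $i<n$ do not depend on $g$, and $|\omega_{n,j}|\le\bar u_j/2$ for all large $g$. The run up to $t_*$ is unchanged, because these channels were at rest.

**Stage II:** It remains to show that (22) is benign for large $g$. We use the recursion of [2]. Apply the unmodified plain law, drop the index $j$, and put $\alpha_0=0$. On the maximal interval, $|\xi_i|<1$ and $x_i=\alpha_{i-1}+\rho_i\xi_i$, with $\xi_i(0)=0$.

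Suppose that $\alpha_{i-1}$ and $\dot\alpha_{i-1}$ are bounded independently of $g$. For $i<n$,

$$\rho_i\dot\xi_i=-\kappa_iT(\xi_i)+\big[-x_i+\rho_{i+1}\xi_{i+1}+\omega_i-\dot\alpha_{i-1}-\dot\rho_i\xi_i\big].$$

The bracket has a bound $B_i$ independent of $g$, so $\kappa_i|T(\xi_i)|\le B_i$. Hence $\alpha_i$, $\dot\xi_i$ and $\dot\alpha_i$ are also bounded independently of $g$. By induction,

$$\rho_n\dot\xi_n=g\big(\operatorname{sat}(u)+\omega_n\big)+\zeta,$$

with $|\zeta|\le B_n$ for a constant $B_n$ independent of $g$.

When $|u|\ge3\bar u/4$, the first term opposes $\xi_n$ and has magnitude at least $g\bar u/4$. For $g>4B_n/\bar u$, it follows that $|u|\le3\bar u/4$. All $\xi_i$ stay in a compact subset of $(-1,1)$, so the solution is global and the channel is benign. The other channels outside $\operatorname{supp}a$ remain at rest and are benign as well. ∎

For $d\le k+1$, the second condition in (19) always holds, so the number of affected channels grows with $m$. One more state stops this growth.

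**Theorem 4:** Let $k\ge1$, $d\ge k+2$ and $q=\lfloor(k-1)/(d-k-1)\rfloor$. For every $m$, there is an admissible controller of order $d$ whose $k$-spillover is at most $kq$.

*Proof:* By Theorem 1, we may assume $m>d$. Put $D=d-1$. For a matrix $A\in\mathbb R^{D\times m}$ with positive entries, define

$$E(z)=(z_{(k+1)},Az)\in\mathbb R^d,\qquad z\ge0,$$

where $z_{(k+1)}$ is the $(k+1)$th largest entry of $z$.

**Stage I:** We show that almost every such $A$ has the following property.

> (P) If $b\ge0$ is $k$-sparse, at most $kq$ indices outside $\operatorname{supp}b$ belong to the support of some $z\ge0$ with $E(z)=E(b)$.

Every such $z$ is $k$-sparse, and $b=0$ forces $z=0$. If (P) fails, we can therefore choose $k$-sparse vectors $z^0=b,z^1,\dots,z^{q+1}\ge0$ with a common image $v=Az^i$, where each $z^i$ is positive at an index $j_i$ outside all earlier supports. Scale these vectors so that $v_1=1$.

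Fix one of the finitely many choices of supports and indices. The equations $Az^i=v$ determine columns $j_0,\dots,j_{q+1}$ successively, as smooth functions of $v$, the nonzero entries of the $z^i$, and the other columns. The number of these parameters is at most

$$(D-1)+(q+2)k+(m-q-2)D<mD,$$

because $(q+1)(D-k)>k-1$. The exceptional matrices thus form a null set. Fix $A$ outside it, and let $A_{\min}$ be its smallest entry.

**Stage II:** Put $h=\frac12\min_j\underline\rho_{1,j}$ and $R_j=E(\{z\ge0:z_j\ge h\})$. For disjoint index sets $S,J$ with $|S|\le k$ and $|J|=kq+1$, consider

$$\big\{(E(z^j)-E(b))_{j\in J}:\ b\ge0,\ \operatorname{supp}b\subset S,\ z^j\ge0,\ z_j^j\ge h\big\}.$$

The map $E$ is linear on each of finitely many closed polyhedral cones. This set is therefore a finite union of polyhedra, and hence closed. By (P), it omits the origin. There are finitely many pairs $(S,J)$, so some $\varepsilon>0$ satisfies

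$$\#\{j\notin\operatorname{supp}b:\operatorname{dist}(E(b),R_j)<3\varepsilon\}\le kq \tag{23}$$

for every $k$-sparse $b\ge0$.

**Stage III:** Compute $u$ by (15)–(16) with the fixed widths $\rho_{i,j}/2$, using $T_{L_{1,j}}$ in Step 1 as well. This law is defined everywhere and satisfies (4). Under Assumptions 1–3, the plant solution is global and $x,u,\dot e$ are bounded.

Put $b_j=(|e_j|-\rho_{1,j}/2)^+$. If $b_j>0$, the first continuation is active, so channel $j$ saturates by the proof of Lemma 2. Thus $\operatorname{supp}b(t)\subset\mathcal S(t)$. Define

$$\dot\sigma=\frac{E(b)-\sigma}{\varepsilon-\|E(b)-\sigma\|},\qquad \sigma(0)=E(b(0)),$$

on the domain where the denominator is positive, and set

$$\Psi_j(t,\sigma)=\rho_{1,j}(t)+\Big(2-\frac{\operatorname{dist}(\sigma,R_j)}{\varepsilon}\Big)^+\frac{\|\sigma\|+\varepsilon}{A_{\min}}.$$

The signal $E(b(t))$ is bounded and has some Lipschitz constant $\Lambda$. The distance $\chi=\|E(b)-\sigma\|$ satisfies $\dot\chi\le\Lambda-\chi/(\varepsilon-\chi)$ almost everywhere. Hence $\chi\le\varepsilon\Lambda/(1+\Lambda)<\varepsilon$, and $\sigma,\psi$ are global and bounded.

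If $|e_j|<\rho_{1,j}$, then (5) holds. Otherwise $b_j\ge h$, so $\operatorname{dist}(\sigma,R_j)<\varepsilon$. Since $A_{\min}b_j\le\|\sigma\|+\varepsilon$, we obtain $\psi_j\ge\rho_{1,j}+b_j>|e_j|$. The controller is therefore admissible.

Finally, $\psi_j>\rho_{1,j}$ implies $\operatorname{dist}(E(b),R_j)<3\varepsilon$. When $|\mathcal S(t)|\le k$, (23) bounds the number of such channels outside $\mathcal S(t)$ by $kq$. ∎

**Corollary 1:** Let $d,k,m\ge1$. Define $q$ as in Theorem 4 if $d\ge k+2$, and put $q=\infty$ otherwise. Then

$$\frac12\min\Big\{q,\Big\lfloor\frac{m-1}{d}\Big\rfloor\Big\}\le\ell^*(d,k,m)\le\min\{kq,m\}.$$

Moreover, $\ell^*(d,k,m)=0$ if and only if $d\ge\min\{2k+1,m\}$. For fixed $d,k$ and $m>d$, there are three regimes:

| Order | Optimal $k$-spillover |
|---|---|
| $d\le k+1$ | grows linearly in $m$ |
| $k+2\le d\le2k$ | positive, and bounded independently of $m$ |
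| $d\ge2k+1$ | zero |

*Proof:* Let $Q=\min\{q,\lfloor(m-1)/d\rfloor\}$. Then $Q\ge1$ exactly when $d<\min\{2k+1,m\}$. In that case, Bertrand's postulate gives a prime $p$ with $Q/2\le p-1\le Q$. It satisfies (19), and Theorem 2 with $M>\max_j\sup_t\rho_{1,j}(t)$ gives $\ell^*\ge p-1$.

The upper bounds follow from Theorems 1 and 4. In particular, Theorem 1 with $k=0$ supplies an admissible controller of order one, so $\ell^*\le m$ always. ∎

*Remark 6:* The mechanism of Theorem 4 does not feed $\sigma$ back into $u$, and it is not of PPC type. Its purpose is to show that the second threshold is exact for the class (3)–(4). We do not determine whether PPC-type controllers attain that threshold. In the middle regime, for large $m$, the two bounds in Corollary 1 differ by a factor of $2k$.

## VI. Comparative Example

The following comparison is analytic. Take $n=1$, any $m\ge2$, and

$$\dot y_j=-y_j+\operatorname{sat}(u_j),\qquad \bar u_j=\kappa_1=1,\qquad \rho_{1,j}\equiv0.01.$$

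Channel 1 starts at zero and receives the infeasible reference $y_{d,1}=101(1-\mathrm e^{-t})$. Every other channel has $y_j(0)=1/2$ and $y_{d,j}\equiv1/2$. Since $|y_j|\le1$, we have $\liminf_{t\to\infty}|e_1|\ge100$ and $|e_j|\le3/2$ for $j\ge2$.

First consider any admissible law $u_j=-T(e_j/\psi)$ with a common width, which is the structure of [1] with equal channel parameters. Channel 1 forces $\liminf\psi\ge100$. For $j\ge2$, this gives $\limsup|u_j|\le T(0.015)<0.031$, and hence

$$\liminf_{t\to\infty}|e_j(t)|>0.469.$$

Now apply Section III with $k=1$, $\beta=\mu=\eta_{1,j}=1$, $\hat u=0.2$ and $\gamma=0.025$. For $m>3$, there are three states and

$$w_j=\Big(\min\Big\{\sigma_0,\ \min_{i\ne j}\frac{\sigma_2-2i\sigma_1+i^2\sigma_0}{(j-i)^2}\Big\}\Big)^+.$$

Until some channel $j\ge2$ is loaded, Theorem 1 gives $\psi_j=0.005(1+\mathrm e^{-t})$ for all of them. Since $\dot e_j=-e_j-1/2+\operatorname{sat}(u_j)$, we have

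$$\psi_j\frac{d}{dt}|\xi_{1,j}|\le-\frac14+0.005<0\qquad\text{whenever }|u_j|\ge\frac34.$$

Thus $|u_j|\le3/4<\bar u_j-\hat u$, and none of these channels is ever loaded. Consequently,

$$|e_j(t)|<0.005(1+\mathrm e^{-t}),\qquad j\ge2,\quad t\ge0.$$

Their bounds tighten towards half the nominal value despite the infeasible reference in channel 1. By Corollary 1, for $m\ge3$ no admissible controller of order two has zero $1$-spillover.

## VII. Conclusion

For BIBS strict-feedback plants and admissible controllers of the form (3)–(4), confining constraint relaxation to at most $k$ saturating channels takes exactly $\min\{2k+1,m\}$ states. A single shared state, as in [1], corresponds to $k=0$. One state per channel is necessary precisely when $k\ge(m-1)/2$. For PPC-type controllers, the same order is necessary and sufficient to protect the actual errors of benign channels in decoupled plants. The exact spillover at intermediate orders, and the order needed when the filter states are noisy, remain open.
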